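# A SHORT PROOF OF THE CHARNES–SEMPLE ERROR BOUND FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charnes and Semple bounded the error in the approximate solution generated by a nonnegative multiplier vector, for a strictly convex quadratic program in standard form with independent equality constraints and a strictly positive feasible point. We prove their theorem, with the same hypotheses and constants, by one substitution and the expansion of two squares. The proof uses no duality theorem, optimality condition or modulus of strong convexity. An example shows that the bound can be attained.

**Key words:** quadratic programming, error bounds, elementary proof.

**1. Introduction.** An iterative method for quadratic programming can be stopped with confidence only when the distance to the solution is bounded by known quantities. Pang (1987) gives several such bounds for linearly constrained variational inequalities. Charnes and Semple (1991, Theorem 3.3) found an inexpensive one for the problem

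$$\min\ \tfrac12 y^THy+v^Ty\qquad\text{s.t.}\quad Ay=b,\quad y\geqq0, \tag{1}$$

where $H$ is symmetric positive definite and $A\in R^{m\times n}$ has full row rank. A single strictly positive feasible point lets them estimate the error in every approximate solution generated by a multiplier vector $u\geqq0$, even one with negative components.

Their proof constructs a dual program from conjugate functions. It relies on the existence of a dual optimum, recovers the primal optimum from it through a complementarity problem, and studies the dual objective along a segment ending at that optimum. The resulting duality gap is then rewritten by means of a list of matrix identities.

We know of no later proof of the theorem itself. The shortest route offered by later work is the estimate of Beck and Teboulle (2014); see also Necoara and Patrascu (2014, Lemma 2.2) and Lu and Johansson (2015, Theorem 3.2). For an objective that is strongly convex with modulus $\sigma$, it bounds the squared error of the Lagrangian minimizer by $2/\sigma$ times the dual suboptimality. A complete proof along these lines takes four steps before the gap can be estimated:

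(a) prove that estimate, from the growth of the Lagrangian about its minimizer;

(b) show that the approximate solution minimizes the Lagrangian on $\{y:Ay=b\}$;

(c) evaluate the minimum;

(d) find the modulus on this affine set, since the least eigenvalue of $H$ gives, in general, a weaker theorem.

Computations of the last three kinds appear in Giselsson (2013, Proposition 14).

Here one substitution takes the place of these four steps. The formula which generates approximate solutions from multipliers reproduces *every* solution of $Ay=b$ when the vector $Hy+v$ is inserted. The optimal solution is therefore of the same form as its approximations, for a reason unrelated to optimality, and the two can be subtracted. No auxiliary problem has to be solved, and the correct eigenvalue appears in the first line.

The ingredients are familiar, and our contribution is only the shorter route. The substitution expresses the exactness of the equality constrained Newton step and decrement for a quadratic (Boyd and Vandenberghe (2004, section 10.2)). The first square we expand is, in other coordinates, the identity behind (a). The feasible comparison point is that of Charnes and Semple, who trace the device to Fiacco and McCormick (1968) and Robinson (1975).

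Section 2 verifies the substitution and section 3 proves the bound. Neither depends on a result from the works cited.

**2. The Substitution.** Write $G=(AH^{-1}A^T)^{-1}$ and $p=H^{-1}A^TGb$. The quantities (4B)–(4D) of Charnes and Semple are then

$$P=H^{-1}-H^{-1}A^TGAH^{-1}, \tag{2A}$$

$$c=p-Pv, \tag{2B}$$

$$k=\tfrac12v^TPv-v^Tp-\tfrac12b^TGb. \tag{2C}$$

Adding a constant does not change the solution of (1), so we take the objective to be

$$F(y)=\tfrac12y^THy+v^Ty+k.$$

PROPOSITION 2.1. The symmetric matrix $P$ is positive semidefinite, and

1. if $Ay=b$, then $y=P(Hy+v)+c$;
2. if $y=Pu+c$ with $u\in R^n$, then $Ay=b$ and $F(y)=\tfrac12u^TPu$.

*Proof.* The definitions give

$$AP=0,\qquad Ap=b,\qquad PH=I-H^{-1}A^TGA.$$

Hence $P=PHP$, which is positive semidefinite. If $Ay=b$, then $PHy=y-p$, and adding $Pv+c=p$ gives part 1.

If $y=Pu+c$, then $Ay=Ap=b$, so by part 1 the vector $g=Hy+v$ satisfies $Pg=Pu$. Using $PHy=y-p$ and then $y^THp=b^TGb$, we get

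$$u^TPu=g^TPg=y^TH(y-p)+2v^T(y-p)+v^TPv=2F(y).\qquad\square$$

The hypothesis of Charnes and Semple is

(A) A point $\widehat x>0$ with $A\widehat x=b$ is given.

Whenever (1) is feasible, and in particular under (A), it has a unique solution $x^*$, because $F$ is coercive and strictly convex.

**3. Error Estimates.** Let $\|\cdot\|$ be the Euclidean norm and $\lambda_m$ the largest eigenvalue of $P$. Since all eigenvalues of $P$ lie in $[0,\lambda_m]$,

$$\|Pd\|^2\leqq\lambda_m\,d^TPd\qquad\text{for all } d\in R^n. \tag{3}$$

**Theorem 3.1** (Charnes and Semple (1991, Theorem 3.3)). *Assume (A), and put*

$$\zeta=H\widehat x+v,\qquad\rho=\tfrac12\widehat x^TH\widehat x,\qquad\tau=\widehat x^Tv.$$

*For any $u\geqq0$, let*

$$x=Pu+c,\qquad\theta=\min_i\frac{\widehat x_i}{\widehat x_i-\min\{x_i,0\}}.$$

*Then*

$$\|x-x^*\|\leqq\sqrt{2\lambda_m\big\{x^Tu+(1-\theta)\big[\theta x^T\zeta+(1+\theta)k+(1-\theta)\rho+\tau\big]\big\}}. \tag{4}$$

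*Proof.* The point $z=\theta x+(1-\theta)\widehat x$ is feasible, because $Ax=A\widehat x=b$ and $\theta(\widehat x_i-x_i)\leqq\widehat x_i$ for every $i$. By Proposition 2.1 (part 1), $x^*=Pw+c$ with $w=Hx^*+v$. Thus $x-x^*=P(u-w)$, and (3) and part 2 give

$$\begin{aligned}
\|x-x^*\|^2&\leqq\lambda_m(u-w)^TP(u-w)\\
&=\lambda_m\{2u^TP(u-w)+w^TPw-u^TPu\}\\
&=2\lambda_m\{u^T(x-x^*)+F(x^*)-F(x)\}\\
&\leqq2\lambda_m\{u^Tx+F(z)-\theta^2F(x)\}.
\end{aligned}$$

The last step is termwise: $u^Tx^*\geqq0$, $F(x^*)\leqq F(z)$, and $F(x)=\frac12u^TPu\geqq0$ with $0<\theta\leqq1$. In $F(z)-\theta^2F(x)$ the terms in $x^THx$ cancel, leaving

$$\theta(1-\theta)\,x^T(H\widehat x+v)+(1-\theta^2)k+(1-\theta)^2\rho+(1-\theta)\tau.$$

This is $1-\theta$ times the square bracket in (4). $\square$

If $x\geqq0$, then $\theta=1$ and (4) reduces to $\|x-x^*\|\leqq\sqrt{2\lambda_mx^Tu}$, which is Corollary 3.4 of Charnes and Semple. In this case the first line of the proof also removes the factor 2. The extra step is the monotonicity argument customary for complementarity problems (compare Mangasarian and Shiau (1986)).

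COROLLARY 3.2. If $u\geqq0$ and $x=Pu+c\geqq0$, then, whether or not (A) holds,

$$\|x-x^*\|\leqq\sqrt{\lambda_m\,x^Tu}. \tag{5}$$

*Proof.* The segment from $x^*$ to $x$ is feasible and $w=Hx^*+v$ is the gradient of $F$ at $x^*$, so $w^T(x-x^*)\geqq0$. Since $x-x^*=P(u-w)$ and $u^Tx^*\geqq0$, (3) yields

$$\|x-x^*\|^2\leqq\lambda_m(u-w)^T(x-x^*)\leqq\lambda_m\,x^Tu.\qquad\square$$

Neither (4) nor (5) can be improved by a constant factor. Take $n=2$, $H=I$, $A=(1,-1)$, $b=0$ and $\widehat x=e=(1,1)^T$, so that $P=\frac12ee^T$ and $\lambda_m=1$. For $v=e$ and $u=0$ we have

$$x^*=0,\quad x=-e,\quad\theta=\tfrac12,\quad\zeta=2e,\quad k=\rho=1,\quad\tau=2,$$

and both sides of (4) equal $\sqrt2$. For $v=0$ and $u=e$ we have $x^*=0$ and $x=e$, and both sides of (5) equal $\sqrt2$.

Finally, the proof of Theorem 3.1 asks of $x^*$ only that it be feasible and satisfy $F(x^*)\leqq F(z)$. The ball about $x$ described by (4) therefore contains every feasible point whose objective value is at most that of $z$.

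## REFERENCES

Beck, A., and M. Teboulle (2014). A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, **42**, 1–6.

Boyd, S., and L. Vandenberghe (2004). *Convex Optimization.* Cambridge University Press, Cambridge.

Charnes, A., and J. Semple (1991). Practical error bounds for a class of quadratic programming problems. *Informatica*, **2**(3), 352–366.

Fiacco, A.V., and G.P. McCormick (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* John Wiley and Sons, New York.

Giselsson, P. (2013). Improving fast dual ascent for MPC – Part II: The embedded case. arXiv:1312.3013.

Lu, J., and M. Johansson (2015). Convergence analysis of approximate primal solutions in dual first-order methods. arXiv:1502.06368.

Mangasarian, O.L., and T.-H. Shiau (1986). Error bounds for monotone linear complementarity problems. *Mathematical Programming*, **36**, 81–89.

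Necoara, I., and A. Patrascu (2014). Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462.

Pang, J.S. (1987). A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, **12**(3), 474–484.

Robinson, S.M. (1975). An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, **13**(2), 271–273.
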